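# The Worst-Case Size of Linear and Semidefinite Formulations for Two-Term Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a polyhedron with $m$ inequalities and $k$ two-term disjunctions, Balas' formulation of the convex hull has about $2^k m$ inequalities. We show that this is essentially optimal in the worst case, even among semidefinite formulations, once $m$ exceeds a fixed polynomial in $k$. We give explicit instances whose smallest linear formulation has exactly $2^k(m-\Delta)$ inequalities, where $\Delta=(k+\log m)^{O(1)}$, and whose semidefinite formulations all have size at least $2^k(m-\Delta)/\Delta$. The proof also gives 0/1 polytopes with $N$ vertices and dimension $(\log N)^{O(1)}$ whose linear extension complexity is $N$ and whose semidefinite extension complexity is at least $N/(\log N)^{O(1)}$.

**Keywords:** two-term disjunction, convex hull, extended formulation, semidefinite programming, complementarity

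## 1 Introduction

Let $P=\{x: Ax\le b\}$ be a polyhedron defined by $m$ inequalities, and impose $k$ two-term disjunctions

$$c^{i1}x\le d_{i1}\ \vee\ c^{i2}x\le d_{i2},\qquad i=1,\dots,k.$$

Let $P_D$ be the closed convex hull of the points of $P$ that satisfy all of them. We assume that $P_D$ is nonempty. Balas [1] describes $P_D$ with one copy of $P$ for each choice of terms, so his formulation doubles with every disjunction. For $k=1$, Bonami, Conforti, Cornuéjols, Molinaro and Zambelli [2] avoid the copies. They describe $P_D$ in the original space, by a possibly exponential list of cuts indexed by minimally dependent sets of rows. We ask whether any description, in any space, can avoid the repeated doubling. Our main result is that in the worst case no linear or semidefinite description can.

A *linear formulation of size $r$* of a convex set $Q$ expresses $Q$ as an affine image of the solution set of $r$ linear inequalities and any number of linear equations. In a *semidefinite formulation of size $r$*, the inequalities are replaced by one linear matrix inequality of order $r$. We denote the smallest sizes by $\mathrm{xc}(Q)$ and $\mathrm{sxc}(Q)$. Neither increases under affine maps, and $\mathrm{sxc}(Q)\le \mathrm{xc}(Q)$. We start with the classical upper bound.

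**Lemma 1.** $\mathrm{xc}(P_D)\le 2^k(m+k+1)$.

*Proof.* Each choice $\omega$ of one term per disjunction gives a polyhedron $\{x:A^\omega x\le b^\omega\}$ with $m+k$ inequalities. Discard the empty ones. By [1], $P_D$ is the set of sums $\sum_\omega x^\omega$ with $A^\omega x^\omega\le\lambda_\omega b^\omega$, $\lambda\ge0$ and $\sum_\omega\lambda_\omega=1$. $\square$

**Theorem 2.** *There is an absolute integer constant $\gamma$ with the following property. Let $k\ge1$ and $m\ge2$ be integers, let $\Delta=(k+\lceil\log_2m\rceil)^\gamma$, and assume $m>\Delta$. There is an explicit polytope $P$, defined by at most $m$ inequalities with data in $\{0,\pm1,\pm2\}$, such that the disjunctions $x_i\le0\vee x_i\ge1$, $i=1,\dots,k$, give*

$$\mathrm{xc}(P_D)=2^k(m-\Delta)\qquad\text{and}\qquad \mathrm{sxc}(P_D)\ge\frac{2^k(m-\Delta)}{\Delta}.$$

**Corollary 3.** *Let $m\to\infty$ and $1\le k\le m^{1/(2\gamma)}$. Over all instances with at most $m$ inequalities and $k$ two-term disjunctions, the largest value of $\mathrm{xc}(P_D)$ is $(1+o(1))2^km$, and the largest value of $\mathrm{sxc}(P_D)$ is within a factor $(k+\log m)^{O(1)}$ of $2^km$. In particular, for large $k$ there are mixed 0-1 programs with $k$ binary variables and $k^{O(1)}$ constraints whose convex hulls have no semidefinite formulation of size less than $2^k$.*

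*Proof.* In this range $\Delta=O(\sqrt m)$, so the first statement follows from Lemma 1 and Theorem 2. For the second, take $m=k^{2\gamma}$. Then $m\ge2\Delta$ for large $k$. $\square$

Earlier bounds of this kind come from the correlation polytope, which is an instance with $m=O(k^2)$. Fiorini, Massar, Pokutta, Tiwary and de Wolf [6] proved that its linear formulations have size $2^{\Omega(k)}$, and Kaibel and Weltge [11] improved this to $1.5^k$. For semidefinite formulations, Lee, Raghavendra and Steurer [14] proved the bound $2^{\Omega(k^{2/13})}$. We know of no earlier result that identifies the base of the exponential for polynomial $m$, in either model. The counting arguments of [3, 17] give exponential bounds for some 0/1 polytopes, but they do not give polytopes with a short disjunctive description. Conforti, Di Summa and Faenza [5] showed that Balas' formulation for two polytopes is optimal in a different sense: formulations of polynomial size may need a linear number of additional variables.

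We derive Theorem 2 from a statement about a binary linear code. We write codewords as $\pm1$ vectors and denote the componentwise product by $\circ$.

**Theorem 4.** *There is an absolute integer constant $\gamma_0$ with the following property. For every integer $K\ge2$ there are $n\le K^{\gamma_0}$ and an explicit injective map $v:\mathbb F_2^K\to\{\pm1\}^n$, with $v(x+x')=v(x)\circ v(x')$, such that for every $X\subseteq\mathbb F_2^K$ with $|X|\ge2$ the polytope $Q_X=\mathrm{conv}\,v(X)$ satisfies:*

*(i) $\mathrm{xc}(Q_X)=|X|$;*

*(ii) $\mathrm{sxc}(Q)\ge|X|/K^{\gamma_0}$ for every convex set $Q$ with $Q_X\subseteq Q\subseteq Q_X+[-\frac1{2n},\frac1{2n}]^n$.*

So, for any set of at least two codewords, listing them is an optimal linear formulation of their convex hull. The closest earlier result is due to Kwan, Sauermann and Zhao [12], who found polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and linear extension complexity $N^{1-o(1)}$. With $K=\lceil\log_2N\rceil$, Theorem 4 makes the dimension polylogarithmic and the linear bound exact. It also gives a nearly matching semidefinite bound.

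Part (i) is proved by a weighting argument of the kind used in [18], applied to a variant of the matrix in [6]. Part (ii) follows the strategy of [14]. We replace the family of all subsets used there by an expander, and we normalize so that the order of the matrices enters the final estimate only once. These two changes give the tight exponent. The idea of reusing variables through a sparse set system comes from Nisan and Wigderson [15] and from Razborov [16]. Hrubeš [10] studies the related question of small submatrices of large nonnegative rank.

Section 2 constructs the code, Sections 3 and 4 prove the two parts of Theorem 4, and Section 5 deduces Theorem 2.

## 2 The Code

We rely on two known results. The first is the factorization theorem of Yannakakis [19] and its semidefinite version [6, 7].

**Fact 5.** *Let $z^j$ be finitely many points of a convex set $Q$, and let $\ell_i$ be finitely many affine functions that are nonnegative on $Q$.*

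*(a) If $Q$ is a polytope of positive dimension with a linear formulation of size $r$, then the matrix $(\ell_i(z^j))$ is a sum of $r$ nonnegative matrices of rank at most one.*

*(b) If $Q$ has a semidefinite formulation of size $r$, then $\ell_i(z^j)=\mathrm{tr}(C_iB_j)$ for some positive semidefinite matrices $C_i,B_j$ of order $r+1$.*

The second is the expander of Guruswami, Umans and Vadhan [9, Theorem 3.3].

**Fact 6.** *Let $\pi\in\mathbb F_q[\theta]$ be irreducible of degree $K\ge2$, and let $h\ge2$ and $l\ge1$ be integers. For $f\in\mathbb F_q[\theta]$ of degree less than $K$, put $f^{(i)}=f^{h^i}\bmod\pi$ and*

$$\Gamma(f)=\{(y,f^{(0)}(y),\dots,f^{(l-1)}(y)):y\in\mathbb F_q\}.$$

*Every set $Z$ of at most $h^l$ such polynomials satisfies*

$$\Big|\bigcup_{f\in Z}\Gamma(f)\Big|\ge\big(q-(K-1)(h-1)l\big)|Z|.$$

Fix $K\ge2$. Let $h$ be the least power of two with $h\ge\max\{K,h_0\}$, where $h_0\ge1024$ is an absolute constant, large enough for the estimates of Section 3. Set

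$$q=h^3,\qquad p=q-1,\qquad t=h^6,\qquad \varepsilon=7/h.$$

Note that $p$ is odd. Fix an irreducible $\pi\in\mathbb F_q[\theta]$ of degree $K$. For $x\in\mathbb F_2^K$ let $f_x=\sum_{i=1}^Kx_i\theta^{i-1}$, and for $y\in\mathbb F_q^*$ let

$$L_y(x)=\big(f_x^{(0)}(y),\dots,f_x^{(5)}(y)\big)\in\mathbb F_q^6.$$

We identify the additive group of $\mathbb F_q^6$ with $\mathbb F_2^\beta$, where $2^\beta=h^{18}$. Raising to the power $h$ is additive in characteristic two, so each $L_y$ is $\mathbb F_2$-linear. This property of the construction was observed by Cheraghchi [4].

Let $\Omega=\mathbb F_q^*\times\mathbb F_2^\beta$, and define the $p$-element sets

$$S_x=\{(y,L_y(x)):y\in\mathbb F_q^*\}\subseteq\Omega .$$

Apply Fact 6 with $l=6$. Omitting $y=0$ removes one element from each set, and $6h^2\le\varepsilon p$. Therefore

$$\Big|\bigcup_{x\in Z}S_x\Big|\ge(1-\varepsilon)p|Z|\qquad\text{for all }Z\subseteq\mathbb F_2^K\text{ with }|Z|\le t. \tag{1}$$

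The code has one coordinate for each $y,y'\in\mathbb F_q^*$ and $\alpha,\alpha'\in\mathbb F_2^\beta$, namely

$$v(x)_{y,y',\alpha,\alpha'}=(-1)^{\alpha\cdot L_y(x)+\alpha'\cdot L_{y'}(x)}.$$

Linearity of the $L_y$ gives $v(x+x')=v(x)\circ v(x')$. The vector $v(x)$ determines $S_x$, and these sets are distinct by (1), so $v$ is injective. The length of the code is $n=p^24^\beta\le h^{42}$. Since $K\ge2$ and $h\le2\max\{K,h_0\}$, we can fix an absolute integer $\gamma_0$ such that $h^{42}\le K^{\gamma_0}$.

For $w\in\mathbb R^\Omega$, write $w(S_x)=\sum_{u\in S_x}w_u$.

**Lemma 7.** *For every $w\in\mathbb R^\Omega$, both $w(S_x)$ and $w(S_x)^2$ are linear functions of $v(x)$. If $w\in\{\pm1\}^\Omega$, the second function can be chosen with all coefficients in $[-1,1]$.*

*Proof.* For each $y$, take the Fourier expansion $w_{(y,e)}=\sum_\alpha\hat w_y(\alpha)(-1)^{\alpha\cdot e}$. Then

$$w(S_x)=\sum_{y,\alpha}\hat w_y(\alpha)\,v(x)_{y,y,\alpha,0},\qquad w(S_x)^2=\sum_{y,y',\alpha,\alpha'}\hat w_y(\alpha)\hat w_{y'}(\alpha')\,v(x)_{y,y',\alpha,\alpha'}.$$

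If $w\in\{\pm1\}^\Omega$, then $|\hat w_y(\alpha)|\le1$. $\square$

## 3 The Linear Case

For $a\subseteq\Omega$ and $x\in\mathbb F_2^K$, let $N_x=|a\cap S_x|$ and

$$M(a,x)=\tfrac12(N_x-1)(N_x-2).$$

This number is nonnegative. It equals $1$ when $N_x=0$, and it vanishes when $N_x\in\{1,2\}$. By Lemma 7 it is an affine function of $v(x)$ for each fixed $a$.

In this section $a$ is random, and contains each element of $\Omega$ independently with probability $1/p$. All $o(1)$ terms are bounded by functions of $h$ alone that tend to zero as $h\to\infty$. Define $\varphi(0)=2$, $\varphi(1)=\varphi(2)=0$, and $\varphi(i)=1$ for $i\ge3$.

**Lemma 8.** *If $Z\subseteq\mathbb F_2^K$ and $2\le|Z|\le t$, then $\mathbb E\prod_{x\in Z}\varphi(N_x)\le0.67$.*

*Proof.* Call an element *private* if it lies in exactly one set $S_x$ with $x\in Z$. Counting incidences and using (1), the number of private elements is at least

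$$2\Big|\bigcup_{x\in Z}S_x\Big|-p|Z|\ge(1-2\varepsilon)p|Z|.$$

So some $S_x$ has at least $(1-2\varepsilon)p$ private elements. Let $\xi$ be the number of them that belong to $a$. As $h\to\infty$, the law of $\xi$ tends to the Poisson law of mean one. Hence

$$\mathbb E\varphi(\xi)=\frac2e+\Big(1-\frac5{2e}\Big)+o(1)=1-\frac1{2e}+o(1)\le1.$$

Also $\varphi(i+\xi)\le1$ for every $i\ge1$. Thus, if we condition on $a$ outside the private elements of $S_x$, the factor $\varphi(N_x)$ has expectation at most one and the other factors are fixed. Deleting $x$ from $Z$ therefore does not decrease the expected product.

It remains to treat $|Z|=2$. By (1) the two sets share at most $2\varepsilon p$ elements, so $a$ meets their intersection with probability at most $2\varepsilon$. In that event the product is at most one. Otherwise it equals $\varphi(\xi)\varphi(\xi')$, where $\xi,\xi'$ are the independent counts on the two private parts. The expectation is at most $(1-\frac1{2e})^2+o(1)$, and $(1-\frac1{2e})^2<0.666$. $\square$

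Fix $X\subseteq\mathbb F_2^K$. For a matrix $H$ with rows indexed by $a\subseteq\Omega$ and columns by $x\in X$, define

$$\Phi(H)=\mathbb E\sum_{x\in X}\Big(\mathbf 1[N_x=0]-\frac1{50}\Big)H(a,x).$$

**Lemma 9.** *Let $H(a,x)=u(a)w(x)$ with $u,w\ge0$. If $H(a,x)\le M(a,x)$ for all $a$ and all $x\in X$, and $w$ has at least two nonzero entries, then $\Phi(H)\le0.34$.*

*Proof.* List the support of $w$ as $x^1,\dots,x^z$, in order of nonincreasing $w$. Let $Z_i=\{x^1,\dots,x^i\}$ for $0\le i\le z$. For a set $Z$, let $\nu_Z$ be the number of $x\in Z$ with $N_x=0$. Let $\mathcal A$ be the event $u(a)>0$.

On $\mathcal A$, every $x\in Z_z$ has $M(a,x)>0$, and so $N_x\notin\{1,2\}$. Hence $\prod_{x\in Z}\varphi(N_x)=2^{\nu_Z}$ on $\mathcal A$ for all $Z\subseteq Z_z$. Lemma 8 gives

$$\mathbb E\big[\mathbf 1_{\mathcal A}2^{\nu_Z}\big]\le0.67\qquad\text{for }Z\subseteq Z_z,\ 2\le|Z|\le t. \tag{2}$$

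An entry of $H$ can exceed one only where $N_x\ne0$, and there its weight in $\Phi$ is negative. So $\Phi(H)\le\Phi(\min\{H,1\})$, with the minimum taken entrywise. Each row of $\min\{H,1\}$ is a convex combination of the incidence vectors of $Z_0,\dots,Z_z$, and it is zero outside $\mathcal A$. It follows that

$$\Phi(H)\le\mathbb E\Big[\mathbf 1_{\mathcal A}\max_{0\le i\le z}\Big(\nu_{Z_i}-\frac i{50}\Big)\Big]\le\mathbb E\big[\mathbf 1_{\mathcal A}\,\nu_{Z_{\min\{z,t\}}}\big]+\sum_{t<i\le z}\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(\nu_{Z_i}-\frac i{50}\Big)^+\Big].$$

Since $\nu\le2^\nu/2$ for every integer $\nu\ge0$, the first term on the right is at most $0.335$ by (2).

For $i>t$, the ratio $\nu_{Z_i}/i$ is the average of $\nu_Z/t$ over the $t$-element subsets $Z$ of $Z_i$. Moreover $(\nu_Z/t-\frac1{50})^+\le2^{\nu_Z-t/50}$. By convexity and (2), the $i$th term of the sum is at most $i\,2^{-t/50}$. As $z\le2^h$, the whole sum is at most $2^{2h-h^6/50}<0.005$. $\square$

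*Proof of Theorem 4(i).* Writing the points of $Q_X$ as convex combinations of $v(X)$ gives $\mathrm{xc}(Q_X)\le|X|$. Let $M_X$ be the submatrix of $M$ with columns in $X$. By Fact 5(a), it suffices to show that for no nonempty $X$ is $M_X$ a sum of fewer than $|X|$ nonnegative rank-one matrices.

Take a counterexample with $|X|$ minimum, say $M_X=H_1+\dots+H_r$ with $r<|X|$. If some $H_i$ had only one nonzero column, deleting this term and this column would give a smaller counterexample. So Lemma 9 applies to every term, and $\Phi(M_X)\le0.34\,r$.

On the other hand, $\mathbb EN_x=1$ and $\mathbb E[N_x(N_x-1)]=1-1/p$, so $\mathbb EM(a,x)\le1/2$. Therefore

$$\Phi(M_X)\ge\Big(\big(1-\tfrac1p\big)^p-\tfrac1{100}\Big)|X|\ge0.35\,|X|.$$

This contradicts $r<|X|$. $\square$

## 4 The Semidefinite Case

We use a theorem of Grigoriev [8]; see also Laurent [13].

**Fact 10.** *Let $p\ge3$ be odd. Let $\Lambda$ be the linear functional on real functions on $\{0,1\}^p$ defined by*

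$$\Lambda\Big(\prod_{i\in I}a_i\Big)=\binom{p/2}{|I|}\Big/\binom p{|I|}\qquad\text{for all }I\subseteq\{1,\dots,p\}.$$

*Then $\Lambda(g^2)\ge0$ for every polynomial $g$ of degree less than $p/2$.*

In this section, expectations are over uniformly random sign vectors. The next construction is taken from [14]. We include the computation for completeness.

**Lemma 11.** *There is a function $D:\{\pm1\}^p\to\mathbb R$ such that $|D|\le\sqrt p$, $\mathbb ED=1$, $\mathbb E[D(\sigma)(\sum_i\sigma_i)^2]=0$, and $\mathbb E[Dg^2]\ge0$ for every polynomial $g$ of degree less than $p/2$.*

*Proof.* For $w=0,\dots,p$, let $c_w=\prod_{i\ne w}\frac{p/2-i}{w-i}$, where $i$ ranges over $0,\dots,p$. By Lagrange interpolation, $\sum_wc_w\psi(w)=\psi(p/2)$ for every univariate polynomial $\psi$ of degree at most $p$.

Put $a_i=(1+\sigma_i)/2$, and define $D(\sigma)=2^pc_w/\binom pw$, where $w=\sum_ia_i$. The choices $\psi=1$ and $\psi(w)=(2w-p)^2$ give the two equations. The mean of $\prod_{i\in I}a_i$ over the vectors of weight $w$ is $\binom w{|I|}/\binom p{|I|}$. Hence $\mathbb E[Df]=\Lambda(f)$ for all $f$, and Fact 10 gives the last property. Finally,

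$$|D(\sigma)|=\frac{\prod_{i\ne w}|p-2i|}{p!}\le\frac{(p!!)^2}{p!}=\Big(p\prod_{i=1}^{(p-1)/2}\frac{(2i-1)(2i+1)}{(2i)^2}\Big)^{1/2}\le\sqrt p.\qquad\square$$

The expansion property is used only through the following consequence.

**Lemma 12.** *If $T\subseteq\Omega$ and $|T|\le pt/4$, then fewer than $t$ vectors $x$ satisfy $|S_x\cap T|>p/2$.*

*Proof.* The union of $t$ such sets $S_x$ would have fewer than $|T|+pt/2\le3pt/4$ elements, contrary to (1). $\square$

**Theorem 13.** *Let $X\subseteq\mathbb F_2^K$ and $N=|X|\ge1$. Suppose that positive semidefinite matrices $C_\sigma,B_x$ of order $r$ satisfy*

$$\mathrm{tr}(C_\sigma B_x)=\sigma(S_x)^2-\tfrac12\qquad\text{for all }\sigma\in\{\pm1\}^\Omega,\ x\in X. \tag{3}$$

*Then $r\ge N/(512h^{15})$.*

*Proof.* Take $r$ minimum. The right-hand sides of (3) are positive because $p$ is odd. So diagonal matrices of order $N$ can satisfy (3), and $1\le r\le N\le2^h$.

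The matrix $J=\sum_xB_x$ is nonsingular, since otherwise we could restrict all matrices to its range. Replacing $B_x$ by $J^{-1/2}B_xJ^{-1/2}$ and $C_\sigma$ by $J^{1/2}C_\sigma J^{1/2}$, we may assume that $\sum_xB_x=I$. Summing (3) over $x$ then gives

$$C_\sigma\preceq p^2N\,I,\qquad \tau:=\mathbb E\,\mathrm{tr}\,C_\sigma=(p-\tfrac12)N. \tag{4}$$

Let $X'=\{x\in X:\mathrm{tr}\,B_x\le2r/N\}$. The traces of the $B_x$ sum to $r$, so $|X'|\ge N/2$. Let $D_x(\sigma)$ be the function of Lemma 11 applied to the coordinates in $S_x$. Define

$$F(\sigma)=\frac1{\sqrt p}\sum_{x\in X'}D_x(\sigma)B_x,\qquad G=I-F,\qquad \mu_i=\mathbb E\,\mathrm{tr}\,G^i.$$

Since $|D_x|\le\sqrt p$, we have $-I\preceq F\preceq I$, and so $G\succeq0$. Put $j=t/4$ and $R=G^j$. We bound $\mathbb E\,\mathrm{tr}(FR^2)$ from both sides.

*Upper bound.* Let $\eta=1/(4p^{3/2})$. By (3) and Lemma 11,

$$\mathbb E\,\mathrm{tr}(C_\sigma F)=-\frac{|X'|}{2\sqrt p}\le-\eta\tau,\qquad\text{so}\qquad\mathbb E\,\mathrm{tr}(C_\sigma G)\ge(1+\eta)\tau.$$

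For each $\sigma$ fix an orthonormal eigenbasis of $G(\sigma)$. Give the pair formed by $\sigma$ and a basis vector $e$ the weight $2^{-|\Omega|}e^{\top}C_\sigma e/\tau$. These weights form a probability distribution. Jensen's inequality, applied to the corresponding eigenvalue, yields $\mathbb E\,\mathrm{tr}(C_\sigma G^{2j})\ge(1+\eta)^{2j}\tau$. Together with (4), this gives

$$\mu_{2j}\ge\frac{(1+\eta)^{2j}}{2p}.$$

Now $\mu_i/r$ is the $i$th moment of a nonnegative random variable, namely a uniformly chosen eigenvalue of $G(\sigma)$. By the power mean inequality,

$$\frac{\mu_{2j+1}}{\mu_{2j}}\ge\Big(\frac{\mu_{2j}}r\Big)^{1/(2j)}\ge(1+\eta)(2pr)^{-1/(2j)}.$$

Since $h\ge1024$, we have $\ln(2pr)\le h$ and $h/(2j)=2h^{-5}\le\eta/4$. The ratio is therefore at least $(1+\eta)(1-\eta/4)\ge1+\eta/2$. Hence

$$\mathbb E\,\mathrm{tr}(FR^2)=\mu_{2j}-\mu_{2j+1}\le-\frac\eta2\,\mu_{2j}. \tag{5}$$

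*Lower bound.* We write $|\cdot|$ for the Frobenius norm, and $\|W\|^2=\mathbb E|W(\sigma)|^2$ for a matrix function $W$. Thus $\|R\|^2=\mu_{2j}$. Each $D_x$ depends on $p$ coordinates, so the entries of $R$ have degree at most $pj=pt/4$ in $\sigma$. Write

$$R(\sigma)=\sum_{|T|\le pt/4}R_T\prod_{u\in T}\sigma_u .$$

For $x\in X'$, let $W_x=B_x^{1/2}R$. Split it as $W_x=W_x'+W_x''$, where $W_x''$ collects the terms with $|T\cap S_x|>p/2$.

Once the coordinates outside $S_x$ are fixed, every entry of $W_x'$ is a polynomial of degree less than $p/2$. So $\mathbb E[D_x|W_x'|^2]\ge0$ by Lemma 11. Furthermore $|W_x|^2-|W_x'|^2=\langle W_x'',W_x+W_x'\rangle$, and $\|W_x'\|\le\|W_x\|$ by Parseval's identity. Using $|D_x|\le\sqrt p$ and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E\,\mathrm{tr}(FR^2)=\frac1{\sqrt p}\sum_{x\in X'}\mathbb E\big[D_x|W_x|^2\big]\ge-2\sum_{x\in X'}\|W_x''\|\,\|W_x\|. \tag{6}$$

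Since $\sum_{x\in X'}B_x\preceq I$, we have $\sum_{x\in X'}\|W_x\|^2\le\mu_{2j}$. Since $B_x\preceq(2r/N)I$ for $x\in X'$, Parseval's identity and Lemma 12 give

$$\sum_{x\in X'}\|W_x''\|^2=\sum_T\ \sum_{x\in X':\,|T\cap S_x|>p/2}\big|B_x^{1/2}R_T\big|^2\le\frac{2rt}N\sum_T|R_T|^2=\frac{2rt}N\,\mu_{2j}.$$

By Cauchy–Schwarz again, the right-hand side of (6) is at least $-2\sqrt{2rt/N}\,\mu_{2j}$.

Comparing this with (5), and using $\mu_{2j}>0$, we get $\eta/2\le2\sqrt{2rt/N}$. Thus

$$r\ge\frac{\eta^2N}{32t}=\frac N{512p^3t}\ge\frac N{512h^{15}}.\qquad\square$$

*Proof of Theorem 4(ii).* For $\sigma\in\{\pm1\}^\Omega$, Lemma 7 gives a linear function $\ell_\sigma$ on $\mathbb R^n$, with coefficients in $[-1,1]$, such that $\ell_\sigma(v(x))=\sigma(S_x)^2$. Since $p$ is odd, $\ell_\sigma\ge1$ on $Q_X$. Hence $\ell_\sigma\ge\frac12$ on $Q$.

Suppose that $Q$ has a semidefinite formulation of size $r$. Then $r\ge1$, because $Q$ is bounded and has at least two points. Fact 5(b), applied to the functions $\ell_\sigma-\frac12$, gives matrices of order $r+1\le2r$ that satisfy (3). By Theorem 13,

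$$r\ge\frac{|X|}{1024h^{15}}\ge\frac{|X|}{h^{16}}\ge\frac{|X|}{K^{\gamma_0}}.\qquad\square$$

## 5 From Codewords to Disjunctions

Adding a unit vector to $x$ changes the signs of a fixed set of coordinates of $v(x)$. One disjunction can decide whether this change is made. We apply $k$ such optional changes to a convex combination of codewords.

*Proof of Theorem 2.* Let $\gamma=\gamma_0+5$, $K=k+\lceil\log_2m\rceil$ and $s=m-\Delta$. Take $v$ and $n$ from Theorem 4. Since $1\le s\le2^{K-k}$, we can choose distinct vectors $g^1,\dots,g^s\in\mathbb F_2^K$ whose first $k$ coordinates are zero. Let $e^1,\dots,e^k$ be the first $k$ unit vectors of $\mathbb F_2^K$.

Define $P$, in the variables $x\in\mathbb R^k$, $\lambda\in\mathbb R^s$ and $z^0,\dots,z^k\in\mathbb R^n$, by

$$\lambda\ge0,\qquad\sum_{j=1}^s\lambda_j=1,\qquad z^0=\sum_{j=1}^s\lambda_jv(g^j),$$

together with the following constraints for $i=1,\dots,k$:

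$$\begin{aligned}0&\le x_i\le1,\\ -2x_i\mathbf 1&\le z^i-z^{i-1}\le2x_i\mathbf 1,\\ -2(1-x_i)\mathbf 1&\le z^i-v(e^i)\circ z^{i-1}\le2(1-x_i)\mathbf 1.\end{aligned}\tag{7}$$

This is a polytope with data in $\{0,\pm1,\pm2\}$. Counting each equation as two inequalities, the number of inequalities is

$$s+2+2n+2k+4kn\le s+10kn\le s+K^{\gamma}=m.$$

The disjunctions say that $x\in\{0,1\}^k$. Fix such an $x$ and a feasible $\lambda$. Then $z^0\in[-1,1]^n$. If $z^{i-1}\in[-1,1]^n$, then (7) is equivalent to $z^i=z^{i-1}$ when $x_i=0$, and to $z^i=v(e^i)\circ z^{i-1}$ when $x_i=1$. By induction all the $z^i$ are determined, they depend linearly on $\lambda$, and

$$z^k=\sum_{j=1}^s\lambda_j\,v\Big(g^j+\sum_{i=1}^kx_ie^i\Big).$$

So each of the $2^k$ choices of $x$ contributes a simplex with $s$ vertices, and $\mathrm{xc}(P_D)\le2^ks$. The projection of $P_D$ onto $z^k$ is $Q_X$, where $X$ consists of the $2^ks$ distinct vectors $g^j+\sum_ix_ie^i$. Theorem 4 now gives $\mathrm{xc}(P_D)\ge2^ks$ and $\mathrm{sxc}(P_D)\ge2^ks/K^{\gamma_0}\ge2^ks/\Delta$. $\square$

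The same growth occurs at every stage of sequential convexification. Impose only the disjunctions in a nonempty set $I\subseteq\{1,\dots,k\}$. The face of the resulting hull on which $x_i=0$ for all $i\notin I$ projects onto the convex hull of $2^{|I|}s$ codewords. Hence the smallest linear formulation of this hull has size between $2^{|I|}(m-\Delta)$ and $2^{|I|}(m+k+1)$.

## 6 Complementarity Problems and Reformulations

Two-term disjunctions and complementarity constraints can be converted into each other [2, Section 4]. For the instances above, the conversion does not increase the number of inequalities.

**Corollary 14.** *Under the assumptions of Theorem 2, there is a system of linear equations in at most $m$ nonnegative variables $y$, with complementarity constraints $y_{2i-1}\cdot y_{2i}=0$ for $i=1,\dots,k$, whose solutions have a convex hull $Q$ with $\mathrm{xc}(Q)=2^k(m-\Delta)$ and $\mathrm{sxc}(Q)\ge2^k(m-\Delta)/\Delta$.*

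*Proof.* Let $y$ be the vector of slacks of the inequalities defining $P$, ordered so that $y_{2i-1}=x_i$ and $y_{2i}=1-x_i$. Since $P$ is bounded, the slack map is an affine bijection from $P$ onto the intersection of an affine space with the nonnegative orthant. It turns the disjunctions into the stated complementarity constraints. $\square$

One may also look for a formulation that removes some disjunctions and keeps others, possibly in new variables. The next result bounds what this can achieve.

**Corollary 15.** *Let $P_D$ be the hull in Theorem 2.*

*(a) Suppose that $P_D$ is an affine image of the hull of an instance with $m'$ inequalities and $k'$ two-term disjunctions. Then $m'+k'+1\ge2^{k-k'}(m-\Delta)$.*

*(b) Suppose that $P_D$ is the convex hull of an affine image of a set defined by linear equations, a linear matrix inequality of order $r$, and 0-1 restrictions on $k'$ variables. Then $r+1\ge2^{k-k'}(m-\Delta)/\Delta$.*

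*Proof.* Part (a) follows from Lemma 1 and Theorem 2.

For (b), take one copy of the system for each feasible value of the binary variables. As in Lemma 1, homogenize the copies with nonnegative multipliers that sum to one, and add their images. A copy with multiplier zero gives a recession direction, whose image is zero because $P_D$ is bounded. We obtain a semidefinite formulation of $P_D$ of size at most $2^{k'}(r+1)$, and Theorem 2 applies. $\square$

For example, take $m=k^{2\gamma}$ with $k$ large. Every mixed 0-1 semidefinite formulation of polynomial size, in the sense of (b), then needs at least $k-O(\log k)$ binary variables.

The exponent $\gamma$ obtained here is large, and the results say nothing about instances with $m=O(k)$. We also do not know whether the factor $\Delta$ lost in the semidefinite bound can be replaced by a constant.

## References

[1] E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Applied Mathematics* 89 (1998) 3–44.

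[2] P. Bonami, M. Conforti, G. Cornuéjols, M. Molinaro and G. Zambelli, Cutting planes from two-term disjunctions, *Operations Research Letters* 41 (2013) 442–444.

[3] J. Briët, D. Dadush and S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, *Mathematical Programming* 153 (2015) 179–199.

[4] M. Cheraghchi, *Applications of Derandomization Theory in Coding*, PhD thesis, EPFL (2010).

[5] M. Conforti, M. Di Summa and Y. Faenza, Balas formulation for the union of polytopes is optimal, *Mathematical Programming* 180 (2020) 311–326.

[6] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *Journal of the ACM* 62 (2015), Article 17.

[7] J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* 38 (2013) 248–264.

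[8] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Computational Complexity* 10 (2001) 139–154.

[9] V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *Journal of the ACM* 56 (2009), Article 20.

[10] P. Hrubeš, Hard submatrices for non-negative rank and communication complexity, *Proceedings of the Computational Complexity Conference* (2024).

[11] V. Kaibel and S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, *Discrete and Computational Geometry* 53 (2015) 397–401.

[12] M. Kwan, L. Sauermann and Y. Zhao, Extension complexity of low-dimensional polytopes, *Transactions of the American Mathematical Society* 375 (2022) 4209–4250.

[13] M. Laurent, Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope, *Mathematics of Operations Research* 28 (2003) 871–883.

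[14] J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, *Proceedings of STOC* (2015) 567–576.

[15] N. Nisan and A. Wigderson, Hardness vs randomness, *Journal of Computer and System Sciences* 49 (1994) 149–167.

[16] A. Razborov, A new kind of tradeoffs in propositional proof complexity, *Journal of the ACM* 63 (2016), Article 16.

[17] T. Rothvoss, Some 0/1 polytopes need exponential size extended formulations, *Mathematical Programming* 142 (2013) 255–268.

[18] T. Rothvoss, The matching polytope has exponential extension complexity, *Journal of the ACM* 64 (2017), Article 41.

[19] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *Journal of Computer and System Sciences* 43 (1991) 441–466.
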